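# On Fixed-Parameter Upper Bounds for Assortment Optimization under Logit Mixtures: The Threshold Is $4-2\sqrt2$ under the Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how tight an upper bound on the optimal assortment revenue can be under a mixture of $L$ multinomial logit models, if it must be computed in time $f(L)$ times a polynomial whose degree does not depend on $L$. The known Lagrangian bounds can exceed the optimum by a factor arbitrarily close to $L$. For every $\varepsilon>0$, we give an algorithm with such a running time that returns an assortment and an upper bound within a factor $4-2\sqrt2+\varepsilon\approx1.172$ of each other, for the unconstrained problem with arbitrary revenues and preference weights. Under the Exponential Time Hypothesis, no factor below $4-2\sqrt2$ is possible, and the corresponding threshold with a cardinality constraint is $2$. Our $f$ is doubly exponential, which under the same hypothesis is necessary for any factor below $5/4$. The hard instances have exponentially large preference weights. For polynomially bounded weights we obtain the factor $1+\varepsilon$.

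---

A firm that chooses an assortment wants to know how much revenue its choice leaves unearned. When the best assortment cannot be computed, the answer has to come from an upper bound on the optimal expected revenue. This is the situation under the mixture of multinomial logit models, where each of $L$ customer segments chooses among $N$ products according to its own logit model. The problem is NP-hard even with two segments; see Rusmevichientong, Shmoys, Tong and Topaloglu (2014).

Several upper bounds are available. Bront, Mendez-Diaz and Vulcano (2009) give an integer program whose linear relaxation is a bound, and Şen, Atamtürk and Kaminsky (2018) give a conic formulation. Feldman and Topaloglu (2015) let each segment have its own assortment and use Lagrange multipliers to penalize disagreement. Kunnumkal (2015), which is our starting point, asks which tractable bound is the tightest. He shows that a continuous version of the Lagrangian relaxation dominates the tractable bounds known at the time. This comparison leaves open how far the bounds are from the optimum, and how much better any other bound could be.

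Work on approximation algorithms addresses two extremes of this question. If the running time must be polynomial in both $N$ and $L$, then revenue ordered assortments are within a factor $L$ of optimal (Rusmevichientong et al. 2014), and a factor $L^{1-\varepsilon}$ is impossible under standard complexity assumptions (Désir, Goyal and Zhang 2022). Better guarantees depend on other features of the instance, such as the spread of the revenues; see Berbeglia and Joret (2020). If the degree of the polynomial may grow with $L$, then the approximation schemes of Mittal and Schulz (2013) and Désir et al. (2022) achieve a factor $1+\varepsilon$.

In this paper, we study the standard intermediate requirement of fixed-parameter tractability. The running time may depend arbitrarily on the number of segments, but adding a segment must not raise the degree of the polynomial. This is a natural requirement when there are few segments and many products. To our knowledge, no constant factor for general instances was known under it. We determine the best possible factor.

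Our contributions are the following. 1) We show that the Lagrangian bounds have a worst-case gap of exactly $L$. 2) We construct a fixed-parameter bound with gap $4-2\sqrt2+\varepsilon$ for the unconstrained problem, and with gap $2+\varepsilon$ under a cardinality constraint. Each comes with an assortment that certifies it. If the preference weights are polynomially bounded, the gap improves to $1+\varepsilon$. 3) Under the Exponential Time Hypothesis, we show that neither $4-2\sqrt2$ nor $2$ can be lowered for general weights. 4) Our running time is doubly exponential in $L$, and under the same hypothesis this is necessary for any gap below $5/4$. These are worst-case results, and we make no claim that the algorithm is practical.

Section 1 sets up the problem, and Section 2 examines the Lagrangian bounds. Section 3 develops the new bound. Section 4 proves the matching impossibility results.

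## 1 PROBLEM FORMULATION

Product $j\in\{1,\dots,N\}$ has revenue $p_j>0$. Segment $l\in\{1,\dots,L\}$ has arrival rate $\alpha^l>0$ and preference weights $v_j^l\ge0$, not all zero. Write $a_j^l=p_jv_j^l$. For an assortment $S$, let

$$P^l(S)=\sum_{j\in S}a_j^l,\qquad D^l(S)=1+\sum_{j\in S}v_j^l,\qquad R^l(S)=\frac{P^l(S)}{D^l(S)},\qquad R(S)=\sum_l\alpha^lR^l(S).$$

Given a cardinality limit $C\in\{1,\dots,N\}$, the assortment problem is

$$Z^{OPT}=\max_{|S|\le C}R(S).\tag{1}$$

The problem is *unconstrained* if $C=N$. We do not normalize the arrival rates, since scaling them changes no ratio. The data are rational numbers written in binary, and $I$ denotes the length of the input.

A bound $Z$ has *gap* $c$ if $Z^{OPT}\le Z\le cZ^{OPT}$ on every instance. An algorithm that always finds an assortment with $R(S)\ge Z^{OPT}/c$ yields the bound $cR(S)$, which has gap $c$. We prove the positive results by finding assortments and the negative results for bounds, so each result applies to both tasks.

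An algorithm is *fixed-parameter* if it runs in time $f(L)I^{O(1)}$ for some computable function $f$. All algorithms in this paper are deterministic. The Exponential Time Hypothesis (ETH) asserts that 3-SAT on $n$ variables cannot be solved in time $2^{o(n)}$. Throughout, we let

$$\rho=\frac{2+\sqrt2}{4}\approx0.854,\qquad\text{so that}\qquad\frac1\rho=4-2\sqrt2 .$$

Some of our examples use zero weights, but only for convenience. Replacing each zero by $\nu>0$ changes each $R^l(S)$ by at most $N\nu\max_jp_j$. So the results also hold when all weights must be positive.

## 2 THE GAP OF THE LAGRANGIAN BOUNDS

For the unconstrained problem, the Lagrangian bound of Feldman and Topaloglu (2015) is $Z^{LR}=\min_\lambda Z^{LR}(\lambda)$, where

$$Z^{LR}(\lambda)=\sum_l\max_S\Big\{\alpha^lR^l(S)-\sum_{j\in S}\lambda_j^l\Big\}+\max_S\sum_{j\in S}\sum_l\lambda_j^l.\tag{2}$$

The bound $Z^{LR-C}$ of Kunnumkal (2015) allows fractional assortments in the segment problems. He proves that $Z^{LR}\le Z^{LR-C}\le Z^{LR}(0)$. He also proves that the linear programming bound and the discretized Lagrangian bound are at least $Z^{LR-C}$. The example below therefore applies to all of these bounds.

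**Proposition 1** *Over unconstrained instances with $L$ segments, the ratios $Z^{LR}/Z^{OPT}$ and $Z^{LR-C}/Z^{OPT}$ both have supremum $L$.*

**Proof.** The ratios are at most $L$, because $Z^{LR}(0)=\sum_l\alpha^l\max_SR^l(S)\le LZ^{OPT}$.

For the other direction, take $n$ products with revenue $n^i$ at each level $i=1,\dots,L$. Segment $l$ has arrival rate $n^{-l}$. It gives weight $n$ to products at level $l$, weight $n^3$ to products at lower levels, and weight zero to the rest.

Consider an assortment whose lowest level is $i$. Segments $l<i$ contribute nothing to its revenue, and segment $i$ contributes at most $1$. A segment $l>i$ buys at level $l$ with probability at most $1/n$, so it contributes at most $2/n$. Hence $Z^{OPT}\le1+2L/n$.

Now let $S^l$ be a random assortment that contains one uniformly chosen product at level $l$ and, with probability $1/n$, all products at the other levels. Each product belongs to $S^l$ with probability $1/n$, and $\mathbb E[\alpha^lR^l(S^l)]\ge(n-1)/(n+1)$. Substitute $S^l$ in the $l$-th maximum of (2) and $S^1$ in the last maximum. The multipliers cancel in expectation, so $Z^{LR}(\lambda)\ge L(n-1)/(n+1)$ for every $\lambda$. Letting $n\to\infty$ completes the proof. $\square$

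## 3 A FIXED-PARAMETER UPPER BOUND

If we knew the order of magnitude of each $P^l$ at the optimum, which we call its *scale*, then rounding would solve (1) almost exactly. The difficulty is that each segment can have polynomially many possible scales. Enumerating them jointly puts $L$ in the exponent.

We instead try to replace each important product of an optimal assortment by two products from a short list. For each segment, the attempt either reveals its scale or supplies a product so attractive that the scale no longer matters. Using two products in place of one has a cost, and this cost determines $\rho$.

### 3.1 TWO SUBROUTINES

A pair of products $(j',j'')$, not necessarily distinct, *covers* product $j$ if $a_j^l\le\max\{a_{j'}^l,a_{j''}^l\}$ for all $l$. The first lemma is a weak, constructive form of the box covering theorem of Bárány and Lehel (1987). Pálvölgyi and Gyárfás (2014) give sharper bounds and the history of the iterated monotone subsequence argument used in the proof.

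**Lemma 2** *Let $M=2^{2^L}+1$. Given a nonempty set $X$ of products, we can find in time $I^{O(1)}$ a list of at most $1+M^3\ln N$ pairs from $X$ such that every product in $X$ is covered by one of them.*

**Proof.** Any sequence of $q^2+1$ real numbers has a monotone subsequence of length $q+1$ (Erdős and Szekeres 1935). Applying this once for each segment, we find among any $M$ products a sequence of three that is monotone in every coordinate $a^l$. Its middle product is covered by the other two. Call such a triple good.

Let $Y\subseteq X$ be the set of products not yet covered, and let $y=|Y|\ge 1$. We claim that some pair covers at least $y/M^3$ of them. If $y<M$, any pair $(j,j)$ with $j\in Y$ does so. Otherwise, averaging over the $M$-element subsets shows that $Y$ has at least $\binom y3/\binom M3$ good triples. Hence some pair from $Y$ covers its own two members and at least

$$\frac{\binom y3}{\binom M3\binom y2}\ge\frac{y-2}{M^3}$$

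other members of $Y$. This proves the claim.

Repeatedly choose the pair that covers the most uncovered products. After $t$ steps, at most $Ne^{-t/M^3}$ products remain, which gives the bound on the list. There are at most $N$ steps, each taking polynomial time. $\square$

The second lemma uses the familiar method of enumerating large items and rounding a linear program for the small ones; compare Frieze and Clarke (1984). We write $u(T)=\sum_{j\in T}u_j$ and use $\|\cdot\|$ for the maximum norm.

**Lemma 3** *Let $u_j\in\mathbb Q_+^d$ for $j\in Y$, and let $1/\delta$ be a positive integer. We can construct a family of $2^{(d/\delta)^{O(1)}}$ subsets of $Y$, in time $2^{(d/\delta)^{O(1)}}$ times a polynomial in the input length, with the following property. For every $T\subseteq Y$ with $\|u(T)\|\le1$, some member $T'$ satisfies $|T'|\le|T|$ and $\|u(T')-u(T)\|\le\delta$.*

**Proof.** If $d=0$, use the empty set alone. Otherwise, let $\eta=\delta/(3d)$ and discard the vectors with norm above $1$. Call $j$ large if $\|u_j\|>\eta$, and small otherwise. The set $T$ has at most $d/\eta$ large elements.

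Group the large elements by rounding their coordinates down to multiples of $\eta^2$. Enumerate the number of elements to take from each group, with a total of at most $d/\eta$, and take arbitrary elements in these numbers. One choice has the same counts as $T$. Its sum is within $d\eta$ of the sum of the large elements of $T$.

For each $y\in\{0,\eta,\dots,1\}^d$, consider the following linear program over the small elements:

$$\min\Big\{\sum_jx_j\ \Big|\ y\le\sum_ju_jx_j\le y+\eta\mathbf 1,\ \ 0\le x_j\le1\Big\}.$$

If it is feasible, find an optimal extreme point and keep the elements with $x_j=1$. An extreme point has at most $d$ fractional entries, because the corresponding vectors $u_j$ must be linearly independent. For some $y$, the small elements of $T$ form a feasible solution. For that $y$, we keep no more small elements than $T$ has, and the two sums are within $(d+1)\eta$ of each other.

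The family consists of all unions of one large choice and one small choice. The total error is at most $(2d+1)\eta\le\delta$. $\square$

### 3.2 THE ALGORITHM

Given $\varepsilon\in(0,1)$, let

$$\delta=\frac1{\lceil20L/\varepsilon\rceil},\qquad\Gamma=\frac{2N}\delta,\qquad b^l=\max_jR^l(\{j\}).$$

Note that $\alpha^lb^l\le Z^{OPT}$, and that $R^l(S)\le Nb^l$ for every $S$. A *target* for segment $l$ is a number of the form $\delta b^l(1+\delta)^i$, with $i\in\{0,1,\dots\}$, that does not exceed $Nb^l$.

The algorithm explores a search forest. A *node* consists of a set $A$ of segments, a target $r^l$ for each $l\in A$, a subset $K\subseteq A$, and a scale $\pi^l$ for each $l\in K$. Scales are integer powers of two, possibly with negative exponents. The roots are all the nodes with $K=\emptyset$.

At a node, let $U=A\setminus K$ be the set of segments whose scale is unknown, and define

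$$u_j=\Big(\frac{a_j^l}{\pi^l},\ \frac{r^lv_j^l}{\pi^l}\Big)_{l\in K}.$$

Let $X_0$ be the set of products with $\|u_j\|\le1$, which is every product if $K=\emptyset$. The *type* of $j\in X_0$ consists of the vector $\lfloor u_j/\delta\rfloor$ and the set $\{l\in U\mid p_j\ge r^l\}$. There are at most $(1+1/\delta)^{2L}$ types. Two products of the same type satisfy $\|u_j-u_{j'}\|\le\delta$.

A *run* at the node consists of the following steps. The algorithm tries every possible choice in them.

**Step 1.** Choose an ordered partition $U_1,\dots,U_h$ of $U$ into nonempty sets, with $h=0$ if $U$ is empty.

**Step 2.** For $i=1,\dots,h$, do the following, abandoning the run if $X_{i-1}$ is empty.

- Choose a type that occurs in $X_{i-1}$. Apply Lemma 2 to the products of that type in $X_{i-1}$, and choose a pair from the list. Let $W_i$ be the set of products in the pair.
- For each $l\in U_i$, let $m^l=\max_{j\in W_i}a_j^l$. For each power of two $\pi^l\in[m^l/\Gamma,\,2\Gamma m^l]$, create the child node that adds $l$ to $K$ with scale $\pi^l$. These children are explored even if the run is later abandoned.
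- Let $X_i=\{j\in X_{i-1}\mid r^lv_j^l\le m^l/\Gamma\text{ for all }l\in U_i\}$.

**Step 3.** Let $W=W_1\cup\dots\cup W_h$, and apply Lemma 3 to the vectors $u_j$ with $j\in X_h\setminus W$. Record the assortment $W'\cup T'$ for every $W'\subseteq W$ and every member $T'$ of the family.

The algorithm returns the feasible recorded assortment with the largest revenue.

**Lemma 4** *The algorithm runs in time $2^{2^{O(L)}+(L/\varepsilon)^{O(1)}}I^{O(1)}$.*

**Proof.** Let $\Lambda=\ln(3N)$. Each choice of a set $A$, a target, a partition, a type, a pair or a child has at most $2^{2^{O(L)}}\delta^{-O(L)}\Lambda$ options. The forest has depth at most $L$, so any run at any node is specified by $O(L^2)$ choices. The total number of runs is therefore at most $2^{2^{O(L)}}\delta^{-O(L^3)}\Lambda^{O(L^2)}$.

For every positive integer $q$, the power series of $e^\Lambda$ gives

$$\Lambda^q\le3N\,q!.\tag{3}$$

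So the last factor is at most $2^{L^{O(1)}}N$. All the numbers involved have length polynomial in $I$ and $1/\delta$. By Lemmas 2 and 3, each run takes time $2^{(L/\varepsilon)^{O(1)}}I^{O(1)}$. $\square$

### 3.3 THE PERFORMANCE GUARANTEE

Fix an optimal assortment $S^*$, and write $P_*^l$, $D_*^l$ and $R_*^l$ for the values at $S^*$. Call segment $l$ *active* if $R_*^l\ge2\delta b^l$. The inactive segments together contribute at most $2L\delta Z^{OPT}$ to $R(S^*)$. Each active segment has a target satisfying

$$(1+\delta)r^l\le R_*^l<(1+\delta)^2r^l.\tag{4}$$

Call a node *consistent* if $A$ is the set of active segments, its targets satisfy (4), and $P_*^l\le\pi^l<2P_*^l$ for all $l\in K$. Since $\delta\le1/20$, a consistent node satisfies

$$r^lD_*^l\le P_*^l\le\pi^l<2P_*^l\le3r^lD_*^l\qquad\text{for all }l\in K.\tag{5}$$

In particular, $\|u(S^*)\|\le1$ and $S^*\subseteq X_0$.

One of the roots is consistent. Among the consistent nodes that the algorithm visits, fix one with $|K|$ as large as possible. The next lemma shows that we can protect every segment whose scale is still unknown at this node.

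The proof builds on the observation behind Lemma 1 of Kunnumkal (2015): a product with revenue at least $r$ cannot pull a segment's expected revenue below $r$. If we choose products in order of decreasing revenue, only the later choices can harm a segment that has already been served.

**Lemma 5** *At the fixed node, there are a completed run and distinct products $k_1,\dots,k_h\in S^*$ with the following properties.*

*(a) The products in $W_i$ have the same type as $k_i$.*

*(b) $S^*\subseteq X_h$.*

*(c) If $l\in U_i$, and $S\subseteq X_h\cup W$ contains a product $j\in W_i$ with $a_j^l=m^l$, then $R^l(S)\ge(1-3\delta)R_*^l$.*

**Proof.** Let $l\in U$. By (4), the products in $S^*$ with revenue below $r^l$ contribute at most $r^lD_*^l\le P_*^l/(1+\delta)$ to $P_*^l$. The other products contribute at least $\delta P_*^l/2$. Hence some $k(l)\in S^*$ satisfies

$$p_{k(l)}\ge r^l\qquad\text{and}\qquad a_{k(l)}^l\ge P_*^l/\Gamma.\tag{6}$$

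List the distinct products among the $k(l)$ as $k_1,\dots,k_h$, in order of nonincreasing revenue. In Step 1, choose $U_i=\{l\in U\mid k(l)=k_i\}$.

Suppose inductively that $S^*\subseteq X_{i-1}$. Choose the type of $k_i$, and choose a pair that covers $k_i$. For $l\in U_i$, (6) gives $m^l\ge P_*^l/\Gamma$. If we also had $m^l<\Gamma P_*^l$, then the power of two in $[P_*^l,2P_*^l)$ would lie in $[m^l/\Gamma,2\Gamma m^l]$. The algorithm would then create a consistent child, contradicting the maximality of $|K|$. Therefore

$$r^lD_*^l\le P_*^l\le m^l/\Gamma\qquad\text{for all }l\in U_i.\tag{7}$$

Every $j\in S^*$ has $v_j^l\le D_*^l$, so $S^*\subseteq X_i$. This completes the induction and proves (a) and (b).

For (c), let $l\in U_i$. The products $k_1,\dots,k_i$ have revenue at least $r^l$. By (a) and the definition of a type, so do all products in $W_1\cup\dots\cup W_i$. These products thus satisfy $r^lv_j^l\le a_j^l$. Every other product in $S$ belongs to $X_i$, and so satisfies $r^lv_j^l\le m^l/\Gamma$. Also, $r^l\le m^l/\Gamma$ by (7). Since $P^l(S)\ge m^l$, we obtain

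$$r^lD^l(S)\le P^l(S)+(N+1)\frac{m^l}\Gamma\le(1+\delta)P^l(S).$$

Hence $R^l(S)\ge r^l/(1+\delta)\ge R_*^l/(1+\delta)^3\ge(1-3\delta)R_*^l$. $\square$

For a segment in $K$, replacing $k_i$ by $W_i$ is like offering a second copy of $k_i$. We compare doubling a set of products with deleting that set. The next inequality shows that a suitable average of the two loses little.

**Lemma 6** *For all $\sigma\in[0,1]$ and $\kappa\in[0,1)$,*

$$\rho\,\frac{1+\sigma}{1+\kappa}+(1-\rho)\,\frac{1-\sigma}{1-\kappa}\ge\rho.$$

**Proof.** The left side is affine in $\sigma$. At $\sigma=1$, it equals $2\rho/(1+\kappa)\ge\rho$. At $\sigma=0$, the Cauchy–Schwarz inequality and the identity $\rho(1-\rho)=1/8$ give

$$\frac\rho{1+\kappa}+\frac{1-\rho}{1-\kappa}\ge\frac{(\sqrt\rho+\sqrt{1-\rho})^2}2=\frac12+\frac1{\sqrt8}=\rho.\qquad\square$$

**Theorem 7** *For every $\varepsilon\in(0,1)$, the algorithm runs in time $2^{2^{O(L)}+(L/\varepsilon)^{O(1)}}I^{O(1)}$. It returns a feasible assortment with revenue at least $(1-\varepsilon)\rho Z^{OPT}$ for the unconstrained problem, and at least $(1-\varepsilon)Z^{OPT}/2$ under any cardinality limit. Consequently, there is a fixed-parameter bound with any given gap above $4-2\sqrt2$ in the first case, and with any given gap above $2$ in the second.*

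**Proof.** Lemma 4 gives the running time. Consider the run of Lemma 5. If $\tilde S\subseteq S^*\cup W$, then $\tilde S\setminus W$ is contained in both $S^*$ and $X_h\setminus W$. By Lemma 3, the run records an assortment $S\subseteq X_h\cup W$ with

$$S\cap W=\tilde S\cap W,\qquad|S|\le|\tilde S|,\qquad\|u(S)-u(\tilde S)\|\le\delta.\tag{8}$$

*The unconstrained problem.* Let a subscript $\tau$ denote the products of type $\tau$ in a set. Since the $k_i$ are distinct, Lemma 5(a) gives $|W_\tau|\le2|S_\tau^*|$. We can therefore choose sets $G\subseteq S^*\setminus W$ and $H\subseteq S^*$, which may overlap, such that for every $\tau$,

$$|G_\tau|=\min\{|W_\tau\setminus S^*|,\ |S_\tau^*\setminus W|\},\qquad|H_\tau|=\max\{0,\ |W_\tau|-|S_\tau^*|\}.$$

Then $|G_\tau|+|H_\tau|=|W_\tau\setminus S^*|$. Matching products of equal type and using $|W|\le2L$, we get

$$\|u(W\setminus S^*)-u(G)-u(H)\|\le2L\delta.$$

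Apply (8) to $(S^*\cup W)\setminus G$ and to $S^*\setminus H$. We obtain recorded assortments $S^+\supseteq W$ and $S^-$ with

$$\big\|u(S^\pm)-\big(u(S^*)\pm u(H)\big)\big\|\le3L\delta.\tag{9}$$

We claim that every active segment satisfies

$$\rho R^l(S^+)+(1-\rho)R^l(S^-)\ge\rho\,(1-18L\delta)R_*^l.\tag{10}$$

For $l\in U$, this follows from Lemma 5(c) applied to $S^+$. For $l\in K$, let

$$\sigma=\frac{P^l(H)}{P_*^l}\in[0,1],\qquad\kappa=\frac{\sum_{j\in H}v_j^l}{D_*^l}\in[0,1),\qquad\xi=9L\delta<\frac12.$$

By (5) and (9),

$$P^l(S^\pm)\ge(1\pm\sigma-\xi)P_*^l\qquad\text{and}\qquad D^l(S^\pm)\le(1\pm\kappa+\xi)D_*^l.\tag{11}$$

Put $\sigma'=\min\{1,\sigma/(1-\xi)\}$ and $\kappa'=\kappa/(1+\xi)$. Since also $P^l(S^-)\ge0$, the inequalities (11) imply

$$R^l(S^\pm)\ge\frac{1-\xi}{1+\xi}\cdot\frac{1\pm\sigma'}{1\pm\kappa'}\,R_*^l.$$

Lemma 6 and the bound $(1-\xi)/(1+\xi)\ge1-2\xi$ now give (10).

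Multiply (10) by $\alpha^l$ and sum over the active segments. The better of $S^+$ and $S^-$ has revenue at least

$$\rho\,(1-18L\delta)(1-2L\delta)Z^{OPT}\ge(1-\varepsilon)\rho Z^{OPT}.$$

*A cardinality limit.* Let $W^{(1)}$ consist of the first member of each chosen pair, and let $W^{(2)}$ consist of the second members. For $t\in\{1,2\}$, Lemma 5(a) gives $|W_\tau^{(t)}|\le|S_\tau^*|$ for every type $\tau$.

Repeat the choice of $G$ and $H$ with $W^{(t)}$ in place of $W$. Now $H$ is empty, and $(S^*\cup W^{(t)})\setminus G$ has exactly $|S^*|$ products. By (8), the run records a feasible assortment $S^{(t)}\supseteq W^{(t)}$ with $\|u(S^{(t)})-u(S^*)\|\le3L\delta$.

For $l\in K$, the estimates (11) with $\sigma=\kappa=0$ give $R^l(S^{(t)})\ge(1-18L\delta)R_*^l$ for both values of $t$. For $l\in U$, Lemma 5(c) gives this inequality for at least one value of $t$. Summing over the active segments shows that $R(S^{(1)})+R(S^{(2)})\ge(1-\varepsilon)Z^{OPT}$. $\square$

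When the weights are moderate, there are few possible scales, and we can enumerate them all.

**Proposition 8** *Let $V=\max_l\sum_jv_j^l$. Under any cardinality limit, we can find an assortment with revenue at least $(1-\varepsilon)Z^{OPT}$ in time $2^{(L/\varepsilon)^{O(1)}}(\log_2(2+V))^LI^{O(1)}$. For fixed $\varepsilon$, this is a fixed-parameter algorithm if $V$ is bounded by a fixed polynomial in $N$.*

**Proof.** Visit exactly the nodes with $K=A$ and $\pi^l\in[r^l,3r^l(1+V)]$ for all $l\in A$. By (5), one of them is consistent. At that node, $U$ and $W$ are empty. Step 3 records a feasible $S$ with $\|u(S)-u(S^*)\|\le\delta$. As in the previous proof, $R^l(S)\ge(1-18L\delta)R_*^l$ for every active segment, which gives the guarantee.

Each segment has $O(\Lambda/\delta^2)$ targets, and $O(\log_2(2+V))$ scales for each target. Both claims about the running time follow from Lemma 3 and (3). $\square$

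## 4 LIMITS ON FIXED-PARAMETER UPPER BOUNDS

We now show that, under ETH, the two constants in Theorem 7 cannot be improved, and neither can the doubly exponential dependence on $L$ in the unconstrained case.

### 4.1 PROJECTION GAMES

A *projection game* consists of a simple bipartite graph with left vertices $1,\dots,h$ and edge set $E$, together with a map $f_e:\{1,\dots,n\}\to\{1,\dots,n\}$ for each edge. A labeling gives a label $s_i$ to each left vertex $i$ and a label $z_w$ to each right vertex $w$. It satisfies the edge $e=(i,w)$ if $f_e(s_i)=z_w$. The *value* of the game is the largest fraction of edges that one labeling satisfies. We require that all left vertices have the same degree, and that $n\ge4$ is a power of two.

We use two published results.

- Guruswami, Lin, Ren, Sun and Wu (2024, Theorem 1.2) prove the following under ETH. There is a constant $\varepsilon_0>0$ such that no algorithm, running in time $f(k)$ times a polynomial for a computable $f$, distinguishes satisfiable systems of two-variable constraints on $k$ variables from systems in which every assignment violates at least an $\varepsilon_0$ fraction of the constraints. The alphabet is part of the input.
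- Rao (2011) proves that if a projection game has value at most $1-\varepsilon$, then its $t$-fold parallel repetition has value at most $\exp(-\Omega(\varepsilon^2t))$. The implied constant is absolute.

The next lemma is a standard consequence.

**Lemma 9** *Assume ETH and fix $\gamma>0$. No algorithm running in time $f(|E|)n^{O(1)}$, with $f$ computable, distinguishes projection games of value $1$ from those of value at most $\gamma$.*

**Proof.** Start with a system of constraints as above. If a fraction $x$ of the constraints involve a given pair of variables, replace them by $\lceil k^2x\rceil$ copies of their conjunction. This leaves at most $2k^2$ constraints and preserves satisfiability. In the negative case, every assignment still violates at least an $\varepsilon_0/2$ fraction. We may assume that each constraint has a satisfying pair of values, since otherwise the answer is immediate.

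Make the constraints the left vertices, labeled by their satisfying pairs. Make the variables the right vertices, and join each constraint to its two variables. This projection game has value $1$ in the positive case and at most $1-\varepsilon_0/4$ in the negative case.

A constant number of parallel repetitions reduces the latter value to at most $\gamma$. The left degrees remain equal, and $|E|$ is bounded by a function of $k$. Finally, duplicate left labels and add unused right labels to reach a common power of two. $\square$

### 4.2 THE REDUCTION

Fix a projection game, a rational $\gamma\in(0,1)$, and rational parameters $\mu,\beta\in(0,1]$. Let $B=\lceil(hn+1)/\gamma\rceil$.

A *ranking* is a permutation $g$ of $\{1,\dots,n\}$, and it places $z$ above $z'$ if $g(z)>g(z')$. Let $\mathcal O$ be a list of rankings in which each ranking appears as often as its reverse. Let $\chi\in[0,1/4]$ be such that, among any three distinct labels, each is placed above the other two by at least a $\chi$ fraction of $\mathcal O$. The choice $\chi=0$ is always valid.

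The construction uses geometric revenues with reciprocal arrival rates, a device used by Aouad, Farias, Levi and Segev (2018) and Désir et al. (2022). It also uses the familiar idea of testing equality by two opposite inequalities.

For each left vertex $i$ and label $s$, create a product $(i,s)$ with revenue $B^i$. We say that it is at level $i$. For each edge $e=(i,w)$ and each $g\in\mathcal O$, create a *comparison segment* $(e,g)$ with arrival rate $\beta/(|E|\,|\mathcal O|\,B^i)$. Its weights are

$$v^{(e,g)}_{(i',s)}=\begin{cases}B^{2g(f_e(s))+1}&\text{if }i'=i,\\ B^{2g(f_{e'}(s))}&\text{if }i'<i\text{ and }e'=(i',w)\in E,\\ 0&\text{otherwise.}\end{cases}$$

For an assortment $S$, let $S_i=\{s\mid(i,s)\in S\}$ and $t(S)=\frac1h\sum_i|S_i|$. Let $R^{cmp}(S)$ be the total contribution of the comparison segments to $R(S)$.

Define $\psi$ by $\psi(0)=0$, $\psi(1)=1/2$, $\psi(2)=1-\chi$ and $\psi(t)=1$ for $t\ge3$, interpolating linearly in between. Since $\chi\le1/4$, this function is concave and nondecreasing.

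**Lemma 10** *If the game has value $1$, then some assortment with one product at each level has $R^{cmp}(S)\ge\beta-\gamma$. If the game has value at most $\gamma$, then every assortment has $R^{cmp}(S)\le\beta\psi(t(S))+3\gamma$.*

**Proof.** For $e=(i,w)$, say that $S$ *wins* the segment $(e,g)$ if $S_i\ne\emptyset$ and

$$\max_{s\in S_i}g(f_e(s))\ge g(f_{e'}(s'))\quad\text{for all }e'=(i',w)\in E\text{ with }i'<i\text{ and all }s'\in S_{i'}.$$

If $S$ wins, then some offered product at level $i$ has at least $B$ times the weight of each offered product at a lower level, and of the no-purchase option. The segment then buys at level $i$ with probability at least $1-(hn+1)/B$. If $S$ does not win, the segment buys at level $i$ with probability at most $n/B$. Any other purchase earns at most $B^{i-1}$.

So $R^{(e,g)}(S)/B^i$ is within $\gamma$ of $1$ when $S$ wins, and within $\gamma$ of $0$ otherwise. Letting $\omega(S)$ be the fraction of comparison segments that $S$ wins, we have

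$$|R^{cmp}(S)-\beta\omega(S)|\le\gamma.\tag{12}$$

If a labeling satisfies every edge, then offering the products $(i,s_i)$ wins every segment. This proves the first statement.

Now suppose that the value is at most $\gamma$, and fix $S$. For each right vertex $w$, let $i(w)$ be its smallest neighbor with $S_{i(w)}\ne\emptyset$. Let $z_w$ be the image, under the map of the edge $(i(w),w)$, of some label in $S_{i(w)}$. If there is no such neighbor, choose $z_w$ arbitrarily.

Call an edge $e=(i,w)$ *exceptional* if $|S_i|\le2$ and $z_w\in f_e(S_i)$. Two labelings of the left vertices suffice to use every element of every $S_i$ of size at most two. Combined with the labels $z_w$, one of the two satisfies any given exceptional edge. Hence at most a $2\gamma$ fraction of the edges are exceptional.

Consider a nonexceptional edge $e=(i,w)$ with $|S_i|\in\{1,2\}$. Then $i(w)<i$ and $z_w\notin f_e(S_i)$. The assortment fails to win $(e,g)$ whenever $g$ places $z_w$ above all of $f_e(S_i)$. This happens for half of the rankings if $|f_e(S_i)|=1$, and for at least a $\chi$ fraction if $|f_e(S_i)|=2$. So $S$ wins at most a $\psi(|S_i|)$ fraction of the segments of $e$. The same conclusion is immediate if $|S_i|=0$ or $|S_i|\ge3$.

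Since the left degrees are equal and $\psi$ is concave,

$$\omega(S)\le\frac1h\sum_i\psi(|S_i|)+2\gamma\le\psi(t(S))+2\gamma.$$

Together with (12), this proves the second statement. $\square$

For the unconstrained problem, we add one segment that penalizes large assortments. Create a product $0$ with revenue $B^{h+1}$, to which the comparison segments give weight zero. The new segment has arrival rate $2/B^{h+1}$. It gives weight $1$ to product $0$ and weight $2\mu/h$ to every other product.

If product $0$ is offered, its sales contribute $1/(1+\mu t(S))$ to $R(S)$. The new segment's other purchases contribute at most $2/B\le\gamma$. By Lemma 10, the full instance satisfies

$$\begin{aligned}Z^{OPT}&\ge\frac1{1+\mu}+\beta-\gamma&&\text{if the game has value }1,\\ Z^{OPT}&\le\sup_{t\ge0}\Big\{\frac1{1+\mu t}+\beta\psi(t)\Big\}+4\gamma&&\text{if the game has value at most }\gamma.\end{aligned}\tag{13}$$

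It has $L=|E|\,|\mathcal O|+1$ segments. For fixed $\gamma$, $\mu$ and $\beta$, it can be written down in time polynomial in $|E|$, $|\mathcal O|$ and $n$.

**Theorem 11** *Assume ETH. No fixed-parameter algorithm computes a bound with a constant gap $c<4-2\sqrt2$ for the unconstrained problem. No fixed-parameter algorithm computes a bound with a constant gap $c<2$ for the problem with a cardinality limit.*

**Proof.** Let $\mathcal O$ consist of one ranking and its reverse, and let $\chi=0$. Then $\psi(t)=\min\{t/2,1\}$ and $L\le2|E|+1$.

The function inside the supremum in (13) is convex on $[0,2]$ and decreasing afterwards. Its supremum is therefore

$$\max\Big\{1,\ \frac1{1+2\mu}+\beta\Big\}.$$

At $\mu=1/\sqrt2$ and $\beta=2-\sqrt2$, this equals $1$, whereas $1/(1+\mu)+\beta=4-2\sqrt2$. Given $c<4-2\sqrt2$, choose rational $\mu$ and $\beta$ close to these values and $\gamma$ small, so that the two right sides of (13) have ratio above $c$. A fixed-parameter bound with gap $c$ would distinguish the two cases, contradicting Lemma 9.

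For the second statement, omit product $0$ and the additional segment, and set $\beta=1$ and $C=h$. Every feasible assortment has $t(S)\le1$. By Lemma 10, $Z^{OPT}\ge1-\gamma$ in the positive case and $Z^{OPT}\le1/2+3\gamma$ in the negative case. For small $\gamma$, a bound with gap $c<2$ again contradicts Lemma 9. $\square$

These instances have weights that are exponentially large in $n$. By Proposition 8, no such theorem holds for polynomially bounded weights.

### 4.3 THE DEPENDENCE ON THE NUMBER OF SEGMENTS

The doubly exponential term in Theorem 7 comes from Lemma 2. To show that it is necessary, we use a short list of rankings for which two labels cannot substitute for a third. The construction is a balanced version of the lexicographic construction of scrambling orders in Spencer (1971).

**Lemma 12** *In time polynomial in $n$, we can construct a list $\mathcal O$ of $O(\log\log n)$ rankings, each appearing as often as its reverse, for which $\chi=1/8$ is valid.*

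**Proof.** Identify the labels with $\{0,1\}^q$, where $n=2^q$, and let $m=\lceil8\ln(2q)\rceil$. Greedily choose $q$ vectors in $\{0,1\}^m$ whose pairwise Hamming distances lie in $[m/4,3m/4]$. By Hoeffding's inequality, each chosen vector excludes at most a $2e^{-m/8}\le1/q$ fraction of all vectors. So the greedy procedure succeeds, and it takes time polynomial in $q$.

Use these vectors as the columns of an $m\times q$ matrix. Call its rows and their complements *masks*. In any one position, each bit occurs in half of the $2m$ masks. In any two distinct positions, each of the four bit patterns occurs in at least $m/4$ of them.

For each mask $y$, rank the labels $z$ by the lexicographic order of $z\oplus y$. Complementary masks give opposite rankings. The label $z$ is placed above $z'$ exactly when $z_i\oplus y_i=1$ at the first position $i$ where $z$ and $z'$ differ. Placing $z$ above two given labels therefore prescribes the bits of $y$ in one or two positions. At least $1/8$ of the masks comply. $\square$

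In the next theorem, $o(L)$ means $L/s(L)$ for some computable, nondecreasing and unbounded function $s\ge1$.

**Theorem 13** *Assume ETH. No algorithm running in time $2^{2^{o(L)}}I^{O(1)}$ computes a bound with a constant gap $c<5/4$ for the unconstrained problem.*

**Proof.** Use the rankings of Lemma 12, with $\chi=1/8$, $\mu=1$ and $\beta=3/4$. The function inside the supremum in (13) is convex between consecutive integers and decreasing for $t\ge3$. Its values at $t=0,1,2,3$ are $1$, $7/8$, $95/96$ and $1$. Thus $Z^{OPT}\ge5/4-\gamma$ in the positive case, and $Z^{OPT}\le1+4\gamma$ in the negative case. For small $\gamma$, a bound with gap $c$ distinguishes the two cases.

The instance has $L\le c_0|E|\log_2\log_2n$ for an absolute constant $c_0$. Suppose that the bound can be computed in time $2^{2^{L/s(L)}}I^{O(1)}$. If $s(L)\ge c_0|E|$, the first factor is at most $n$. Otherwise, $L$ is bounded by a computable function of $|E|$, and so is the first factor. In both cases the running time is $f(|E|)n^{O(1)}$ for a computable $f$, which contradicts Lemma 9. $\square$

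## REFERENCES

- Aouad, A., Farias, V., Levi, R. and Segev, D. (2018), 'The approximability of assortment optimization under ranking preferences', *Operations Research* **66**(6), 1661–1669.
- Bárány, I. and Lehel, J. (1987), 'Covering with Euclidean boxes', *European Journal of Combinatorics* **8**, 113–119.
- Berbeglia, G. and Joret, G. (2020), 'Assortment optimisation under a general discrete choice model: A tight analysis of revenue-ordered assortments', *Algorithmica* **82**.
- Bront, J. J. M., Mendez-Diaz, I. and Vulcano, G. (2009), 'A column generation algorithm for choice-based network revenue management', *Operations Research* **57**, 769–784.
- Désir, A., Goyal, V. and Zhang, J. (2022), 'Capacitated assortment optimization: Hardness and approximation', *Operations Research* **70**(2).
- Erdős, P. and Szekeres, G. (1935), 'A combinatorial problem in geometry', *Compositio Mathematica* **2**, 463–470.
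- Feldman, J. and Topaloglu, H. (2015), 'Bounding optimal expected revenues for assortment optimization under mixtures of multinomial logits', *Production and Operations Management* **24**(10).
- Frieze, A. M. and Clarke, M. R. B. (1984), 'Approximation algorithms for the m-dimensional 0–1 knapsack problem: Worst-case and probabilistic analyses', *European Journal of Operational Research* **15**.
- Guruswami, V., Lin, B., Ren, X., Sun, Y. and Wu, K. (2024), 'Parameterized inapproximability hypothesis under exponential time hypothesis', *Proceedings of the 56th ACM Symposium on Theory of Computing*. Theorem numbering follows arXiv:2311.16587.
- Kunnumkal, S. (2015), 'On upper bounds for assortment optimization under the mixture of multinomial logit models', *Operations Research Letters* **43**(2).
- Mittal, S. and Schulz, A. (2013), 'A general framework for designing approximation schemes for combinatorial optimization problems with many objectives combined into one', *Operations Research* **61**.
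- Pálvölgyi, D. and Gyárfás, A. (2014), 'Domination in transitive colorings of tournaments', *Journal of Combinatorial Theory, Series B* **107**.
- Rao, A. (2011), 'Parallel repetition in projection games and a concentration bound', *SIAM Journal on Computing* **40**(6).
- Rusmevichientong, P., Shmoys, D., Tong, C. and Topaloglu, H. (2014), 'Assortment optimization under the multinomial logit model with random choice parameters', *Production and Operations Management* **23**(11).
- Şen, A., Atamtürk, A. and Kaminsky, P. (2018), 'A conic integer optimization approach to the constrained assortment problem under the mixed multinomial logit model', *Operations Research* **66**(4).
- Spencer, J. (1971), 'Minimal scrambling sets of simple orders', *Acta Mathematica Academiae Scientiarum Hungaricae* **22**.
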